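# A Tangent-Plane Proof of UQ-Robustness for Signal-Aware Workload Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible workloads become cheaper or cleaner when they run while a price or carbon signal is low, and forecasts of such signals increasingly come with uncertainty intervals. Johnson, Lechowicz and Hajiesmaili turn these intervals into a mixing weight for their algorithm UQ-Advice. Their main theorem bounds its competitive ratio, whenever the intervals cover the signal, in terms of the ratio $\alpha$ of a forecast-free baseline. In this paper, we derive that bound from one tangent plane to the cost function, with the same coefficients and for all rate limits. The same inequality gives their consistency and robustness theorems. We also analyze the baseline from first principles. The closed form they give for $\alpha$ turns out to be too small, and the theorem is false with that value substituted. We give two counterexamples and prove a corrected value.

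## 1 Introduction

An operator who shifts a workload in time must commit to decisions before seeing future prices. Competitive algorithms for this task descend from one-way trading [4]. Lechowicz et al. [2] added switching costs and designed the threshold algorithm RORO. They also showed how to exploit advice by playing a fixed convex combination of the advice and RORO, a technique extended to several dimensions in [3].

A fixed combination requires someone to choose the weight. Following work on uncertainty-quantified (UQ) predictions [5], Johnson, Lechowicz and Hajiesmaili [1] compute the weight from the forecast intervals. Their main result [1, Theorem 4.4] is a *UQ-robustness* guarantee for the resulting algorithm, UQ-Advice.

The only earlier proof we know is theirs, and it has three parts:

1. It expands the cost of the mixture term by term.
2. It compares the advice with the optimum through separate estimates for the three cost terms. The last estimate uses an extremal problem on the simplex.
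3. It obtains the ratio of RORO from two lemmas and an identity in [2].

**Contributions.** We organize our results around three questions.

▶ *Is it necessary to estimate the cost of the advice?* No. We replace the cost by its tangent plane at the schedule the algorithm actually plays. On that plane, mixing is an identity, and the error of the advice contributes one inner product. This single step replaces the first two parts above (Theorem 3.1 and Appendix A). It gives the bound of [1] for every valid baseline ratio $\alpha$ (Theorem 4.2), and identifies its coefficient $p_{\max}-p_{\min}+4\beta+2\lambda$ as the range of marginal prices. Linearizing at the played point is a standard device in online convex optimization [6]; our contribution is its use here.

▶ *Can the baseline be analyzed without importing earlier lemmas?* Yes. Without binding rate limits, a telescoping sum and a one-sided derivative suffice (Theorem 4.1). The two estimates are those of the threshold method in [2]. We prove them directly and account for the full cost of finishing at the deadline.

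▶ *Does the guarantee hold with the closed form for $\alpha$ printed in [1]?* Not in general, so we do not claim that version. Section 5 refutes it in two independent ways. It also gives a modified baseline that attains our corrected ratio under arbitrary rate limits. The proofs in Section 4 do not depend on Section 5.

## 2 Problem and Preliminaries

This section recalls the model of [1]. We abbreviate $L=p_{\min}$ and $U=p_{\max}$, and write $b_+=\max\{b,0\}$.

### 2.1 Problem Formulation

A schedule $\mathbf x\in\mathbb R^T$ is *feasible* if $0\le x_t\le d_t$ and $\sum_t x_t=1$, where $d_t\le1$ are the rate limits. With the convention $x_0=x_{T+1}=0$, its cost is

$$
C(\mathbf x)=\sum_{t=1}^T p_tx_t+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|+\lambda\sum_{t=1}^T x_t^2 .
$$

An online algorithm chooses $x_t$ after seeing $p_1,\dots,p_t$. Before the first step it receives a box $\mathcal U=\prod_t[\ell_t,u_t]$ and a point forecast $\hat{\mathbf p}\in\mathcal U$.

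Let $\mathbf x^*(\mathbf p')$ be an optimal schedule for prices $\mathbf p'$, with ties broken by a fixed rule. We write $\mathbf x^*=\mathbf x^*(\mathbf p)$ and $\mathrm{OPT}=C(\mathbf x^*)$.

### 2.2 Performance Metrics

An algorithm is *$\alpha$-competitive* if it always pays at most $\alpha\cdot\mathrm{OPT}$. For an algorithm that uses forecasts, such a bound is called *consistency* when restricted to $\mathbf p=\hat{\mathbf p}$, *robustness* when unrestricted, and *UQ-robustness* when restricted to $\mathbf p\in\mathcal U$.

### 2.3 Assumptions

As in [1], prices lie in $[L,U]$ with $L>0$, and the coefficients satisfy $0\le2\beta<U-L$ and $0\le\lambda<U-L$. The horizon and rate limits are known, and $\sum_t d_t\ge1$. Every feasible schedule has $\|\mathbf x\|_2^2\ge1/T$, so

$$
\mathrm{OPT}\ge m:=L+\lambda/T. \tag{1}
$$

## 3 Leveraging Uncertainty Estimates

The *advice* is $\hat{\mathbf x}=\mathbf x^*(\hat{\mathbf p})$. The *decision uncertainty score* of [1] measures how far the optimum can move away from it within the box:

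$$
\mathrm{DUS}=\sup_{\mathbf p'\in\mathcal U}\|\hat{\mathbf x}-\mathbf x^*(\mathbf p')\|_1\in[0,2].
$$

We need to convert this distance into cost. The marginal price of work in slot $t$ is $p_t$, plus at most $2\beta$ in either direction for switching, plus at most $2\lambda$ for the regularizer. All marginal prices therefore lie in an interval of length

$$
K:=U-L+4\beta+2\lambda .
$$

This leads to the following inequality.

**Theorem 3.1 (Mixing inequality).** *Let $\hat{\mathbf x},\tilde{\mathbf x},\mathbf z$ be any feasible schedules, let $s\in[0,1]$, and put $\mathbf x=(1-s)\hat{\mathbf x}+s\tilde{\mathbf x}$. Then*

$$
C(\mathbf x)\le(1-s)\,C(\mathbf z)+s\,C(\tilde{\mathbf x})+(1-s)\frac K2\,\|\hat{\mathbf x}-\mathbf z\|_1 .
$$

The proof is in Appendix A. It freezes the marginal prices at $\mathbf x$ and evaluates all three schedules at those prices.

## 4 Algorithm Design

We first recall and analyze the baseline, and then prove the guarantees for UQ-Advice.

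### 4.1 Background

Let $c=1-2\beta/U$, and let $W$ be the principal branch of the Lambert function. Define

$$
a=\Big[c+W\big((L/U-c)e^{-c}\big)\Big]^{-1},\qquad
\psi(w)=U\big[c+(1/a-c)e^{w/a}\big].
$$

In the notation of [1], $a$ is $\alpha_{\mathtt{RORO}}$ and the threshold function is $\phi=\psi+\beta$.

Starting from $y_0=w_0=0$, RORO [2] applies the *pseudo-cost rule*

$$
y_t=\operatorname*{arg\,min}_{0\le x\le\min\{d_t,\,1-w_{t-1}\}}\Big\{p_tx+\beta|x-y_{t-1}|-\int_{w_{t-1}}^{w_{t-1}+x}\phi\Big\},
\qquad w_t=w_{t-1}+y_t. \tag{2}
$$

A *compulsory trade* completes the workload when the deadline requires it. With unit rates ($d_t=1$ for all $t$), this affects only step $T$. In that case we evaluate (2) at step $T$ as well and put $v=w_T$. The output of RORO is then $\tilde{\mathbf x}=\mathbf y+(1-v)\mathbf e_T$.

Three constants describe the ratio:

$$
\alpha_0=\frac{aL+\lambda}{L+\lambda/T},\qquad
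\alpha_1=\max\{a,\alpha_0\},\qquad
\bar\alpha=\alpha_1+\frac{2\beta a}{U}.
$$

The first is the closed form in [1, Theorem 4.1]. It equals $\alpha_1$ exactly when $\lambda=0$ or $T\ge a$, a condition used tacitly in the last step of [1, Appendix B.1].

**Theorem 4.1 (Ratio of RORO).** *With unit rates,*

$$
C(\tilde{\mathbf x})\le\alpha_1\mathrm{OPT}+2\beta(1-v)\le\bar\alpha\,\mathrm{OPT}. \tag{3}
$$

The proof is in Appendix B.1. Comparing each decision with doing nothing bounds the cost from above. Comparing it with doing slightly more bounds the prices from below. The term $2\beta(1-v)$ pays for the switching caused by the compulsory trade.

### 4.2 The UQ-Advice algorithm

UQ-Advice sets $s=\mathrm{DUS}/2$, runs RORO to obtain $\tilde x_t$, and plays

$$
x_t=(1-s)\hat x_t+s\tilde x_t .
$$

The result is feasible because the feasible set is convex.

Here RORO keeps its own state, as the proofs in [1] require. The pseudocode in [1] instead writes the mixture's state inside the pseudo-cost. Read literally, that version can overshoot the unit workload.

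**Theorem 4.2 (Guarantees of UQ-Advice).** *Allow arbitrary rate limits and forecasts. Let $\alpha$ be any competitive ratio of RORO, or merely any number with $C(\tilde{\mathbf x})\le\alpha\,\mathrm{OPT}$ on the given input.*

1. *(Consistency.) If $\mathbf p=\hat{\mathbf p}$, then $C(\mathbf x)\le\big(1+s(\alpha-1)\big)\mathrm{OPT}$.*

2. *(Robustness.) On every input,*
$$C(\mathbf x)\le\Big((1-s)\frac{U+2\beta+\lambda}{L+\lambda/T}+s\alpha\Big)\mathrm{OPT}.$$

3. *(UQ-robustness.) If $\mathbf p\in\mathcal U$, then $C(\mathbf x)\le\theta(\alpha)\,\mathrm{OPT}$, where*
$$
\theta(\alpha)=1+\frac{\mathrm{DUS}}2\left(\alpha-1+\Big(1-\frac{\mathrm{DUS}}2\Big)\frac{U-L+4\beta+2\lambda}{L+\lambda/T}\right).
$$

*The same statements hold with any feasible online baseline in place of RORO.*

These are the bounds of [1, Theorems 4.2–4.4], and part 3 is the main theorem. Each follows by substituting one comparator $\mathbf z$ into Theorem 3.1; see Appendix B.2.

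With unit rates, Theorem 4.1 makes the guarantee explicit: UQ-Advice is $\theta(\bar\alpha)$-UQ-robust. Using the first inequality in (3) instead gives, for $\mathbf p\in\mathcal U$,

$$
C(\mathbf x)\le\theta(\alpha_1)\,\mathrm{OPT}+2\beta s(1-v). \tag{4}
$$

Thus, when $\lambda=0$ or $T\ge a$, the printed value $\theta(\alpha_0)$ holds for unit rates up to the switching cost of the compulsory trade.

## 5 Evaluating the Closed-Form Ratio

We now show that a correction to $\alpha_0$ is necessary, and extend the corrected ratio to general rate limits.

### 5.1 Two Counterexamples

Both instances below have $U=100$, $\lambda=0$ and $\mathcal U=[L,U]^T$. We choose $L$ so that $a=\alpha_0=2$.

| | $\beta$ | $L$ | Rate limits | Prices | Ratio of UQ-Advice |
|---|---|---|---|---|---|
| I | $10$ | $80-30\sqrt e$ | $d_t=1$, $T=8$ | $(50,\dots,50,100)$ | $>2.27$ |
| II | $0$ | $100-50\sqrt e$ | $(\tfrac12,1,1)$ | $(L,\psi(\tfrac12),100)$ | $>2.20$ |

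**Proposition 5.1.** *On each instance there is a point forecast for which $\theta(\alpha_0)=2$ and UQ-Advice has the ratio shown. Moreover, for $\lambda=0$ and unit rates, the competitive ratio of RORO tends to $\bar\alpha$ as $T\to\infty$.*

The verification is in Appendix C.1. Each instance breaks one estimate that [1, Appendix B.1] imports from [2]:

- In Instance I, compulsory work costs $U+2\beta$ per unit, whereas the analysis charges $U$.
- In Instance II, a rate limit lets a price fall below the final threshold, which then fails to bound OPT from below.

In both, the compulsory trade occupies only the last step.

### 5.2 Effect of Rate Limits

Theorem 4.2 holds for RORO under all rate limits, with whatever its true ratio is. Instance II shows that this ratio can exceed $\bar\alpha$, and we do not determine it. A change of baseline restores the explicit value.

**Theorem 5.2.** *For arbitrary rate limits, there is an online baseline that satisfies (3), with $1-v$ denoting its compulsory work. It coincides with RORO for unit rates. With this baseline, UQ-Advice satisfies (4) and is $\theta(\bar\alpha)$-UQ-robust.*

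The proof is in Appendix C.2. It cuts the workload into slices and offers each price to the slices that have seen the worst prices so far. The splitting is in the spirit of the virtual storages of Yang et al. [7], and replacing the worst record resembles allocation with free disposal [8]. Compulsory work is postponed as long as possible, as in [9, 10].

## 6 Conclusion

One tangent plane yields all three guarantees of UQ-Advice, with no case analysis. The mixing inequality uses only that the cost is convex and that its marginal prices lie in an interval of length $K$, so it applies to other workload models with these properties. It remains to determine the best baseline ratio for a known horizon when the compulsory trade is charged in full.

# Appendix

## A Deferred Proofs from Section 3

*Proof of Theorem 3.1.* Put $\sigma_t=\operatorname{sgn}(x_t-x_{t-1})$. The tangent plane to $C$ at $\mathbf x$ is

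$$
A(\boldsymbol\xi)=\sum_{t=1}^T p_t\xi_t+\beta\sum_{t=1}^{T+1}\sigma_t(\xi_t-\xi_{t-1})+\lambda\sum_{t=1}^T(2x_t\xi_t-x_t^2).
$$

Term by term, $A\le C$ with equality at $\mathbf x$. Its slopes are

$$
g_t=p_t+\beta(\sigma_t-\sigma_{t+1})+2\lambda x_t\in[L-2\beta,\ U+2\beta+2\lambda].
$$

Since $A$ is affine,

$$
C(\mathbf x)=A(\mathbf x)=(1-s)A(\mathbf z)+sA(\tilde{\mathbf x})+(1-s)\langle\mathbf g,\hat{\mathbf x}-\mathbf z\rangle .
$$

Bound $A$ by $C$ in the first two terms. In the last, the entries of $\hat{\mathbf x}-\mathbf z$ sum to zero, so we may subtract the midpoint of the above interval from every $g_t$. The shifted slopes have absolute value at most $K/2$. Hence the inner product is at most $\frac K2\|\hat{\mathbf x}-\mathbf z\|_1$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 4.1

Since $0<L/U<c\le1$, the argument of $W$ lies in $(-ce^{-c},0)$. Thus $0<1/a<c$, and $\psi$ is strictly decreasing. The defining equation of $W$ and differentiation give

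$$
\psi(0)=U/a,\qquad \psi(1)=L,\qquad a\psi'=\psi+2\beta-U. \tag{5}
$$

A schedule rises as much as it falls, so $C(\mathbf z)=H(\mathbf z)+\lambda\|\mathbf z\|_2^2$, where

$$
H(\mathbf z)=\langle\mathbf p,\mathbf z\rangle+2\beta\sum_{t=1}^T(z_t-z_{t-1})_+ .
$$

The function $H$ is convex and subadditive. For $\mathbf z\ge0$ it satisfies $0\le H(\mathbf z)\le(U+2\beta)\sum_t z_t$.

**Lemma B.1.** *Run (2) for $T$ steps with every $d_t\in\{0,1\}$, and let $v=w_T$. Let $q$ be the minimum of $U$ and the prices at steps with $d_t=1$. Then*

$$
H(\mathbf y)+U(1-v)\le aq .
$$

*Proof.* By $|b|=2b_+-b$ and (5), the objective in (2) equals the constant $\beta y_{t-1}$ plus

$$
f_t(x)=(p_t-U)x+2\beta(x-y_{t-1})_+-a\big[\psi(w_{t-1}+x)-\psi(w_{t-1})\big].
$$

Summing $f_t(y_t)\le f_t(0)=0$ over $t$ gives $H(\mathbf y)+U(1-v)\le a\psi(v)$.

It remains to show $\psi(v)\le q$. Certainly $\psi(v)\le U/a\le U$. If $v=1$, then $\psi(v)=L\le q$. Otherwise, at any step with $d_t=1$, the minimizer $y_t$ could have been increased. The right derivative of $f_t$ at $y_t$ is therefore nonnegative. By (5) it is at most $p_t-\psi(w_t)$. Hence $p_t\ge\psi(w_t)\ge\psi(v)$. ∎

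*Proof of Theorem 4.1.* With $Q=\min_t p_t$, the feasible schedule $\tilde{\mathbf x}$ and the vector $\mathbf y\ge0$ of total $v$ satisfy

$$
\tilde{\mathbf x}\ge\mathbf y,\qquad H(\mathbf y)+U(1-v)\le aQ,\qquad L\le Q\le\langle\mathbf p,\mathbf x^*\rangle. \tag{6}
$$

We use only these facts. Subadditivity gives

$$
C(\tilde{\mathbf x})\le H(\mathbf y)+(U+2\beta)(1-v)+\lambda\le aQ+\lambda+2\beta(1-v).
$$

The first inequality in (3) follows from

$$
aQ+\lambda=a(Q-L)+\alpha_0(L+\lambda/T)\le\alpha_1(Q+\lambda/T)\le\alpha_1\mathrm{OPT}.
$$

The second follows from $U(1-v)\le aQ\le a\,\mathrm{OPT}$. ∎

### B.2 Proof of Theorem 4.2

*Proof.* If $\mathbf p\in\mathcal U$, then $\|\hat{\mathbf x}-\mathbf x^*\|_1\le\mathrm{DUS}=2s$. Theorem 3.1 with $\mathbf z=\mathbf x^*$, together with (1), gives

$$
\frac{C(\mathbf x)}{\mathrm{OPT}}\le(1-s)+s\alpha+\frac{s(1-s)K}{m}=\theta(\alpha).
$$

This proves part 3. If $\mathbf p=\hat{\mathbf p}$, then $\hat{\mathbf x}=\mathbf x^*$ and the last term is absent, which proves part 1. For part 2, take $\mathbf z=\hat{\mathbf x}$ and use (1) with $C(\hat{\mathbf x})\le U+2\beta+\lambda$. ∎

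## C Deferred Proofs from Section 5

### C.1 Proof of Proposition 5.1

*Proof.* Suppose a step $j$ with $d_j=1$ has price $L$ and all other steps have price $U$. Every feasible $\mathbf z$ then costs at least

$$
Lz_j+U(1-z_j)+2\beta z_j+\lambda z_j^2\ \ge\ L+2\beta+\lambda+(U-L-2\beta-2\lambda)(1-z_j).
$$

So $\mathbf e_j$ is the unique optimum when $2\lambda<U-L-2\beta$. Both instances have two steps with $d_j=1$, and taking one such price vector as $\hat{\mathbf p}$ gives $\mathrm{DUS}=2$. Hence UQ-Advice equals RORO, and $\theta(\alpha_0)=\alpha_0=2$.

When $y_{t-1}=0$ or $\beta=0$, the objective in (2) has derivative $p_t-\psi(w_{t-1}+x)$. This determines the decisions below.

*Instance I.* For any $T\ge2$, take prices $(U/a,\dots,U/a,U)$. Since $U/a=\psi(0)$, RORO does nothing before step $T$ and pays $U+2\beta$. Spreading the work evenly over the first $T-1$ steps costs $U/a+2\beta/(T-1)$. The ratio is therefore at least

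$$
\frac{U+2\beta}{U/a+2\beta/(T-1)} .
$$

For the listed values this is $120/(50+20/7)>2.27$. As $T\to\infty$ it tends to $a(1+2\beta/U)=\bar\alpha$, matching Theorem 4.1.

*Instance II.* RORO plays $(\frac12,0,\frac12)$, while $(\frac12,\frac12,0)$ is feasible. Here $L\approx17.564$ and $\psi(\frac12)=100-50e^{1/4}\approx35.799$. The ratio is at least $(L+100)/(L+\psi(\frac12))>2.20$. ∎

The objective in (2) is strictly convex, so the decisions vary continuously with the parameters. Both violations therefore persist when the zero coefficients are replaced by small positive ones.

### C.2 Proof of Theorem 5.2

*Proof.* Index slices by $\omega\in[0,1]$. Each slice runs its own copy of (2) on a unit workload and keeps a record $q_\omega$, initially $U$.

At step $t$, select a set of slices of measure $d_t$ with the largest records, breaking ties from left to right. Selected slices receive rate limit $1$ and update $q_\omega\leftarrow\min\{q_\omega,p_t\}$. The others receive rate limit $0$. Each step splits at most one interval of identical slices, so the procedure is finite.

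Let $\mathbf y=\int\mathbf y^\omega\,d\omega$ and $v=\sum_t y_t$. Then $0\le y_t\le d_t$ and $v\le1$. The baseline plays

$$
\tilde x_t=\max\Big\{y_t,\ 1-\sum_{\tau<t}\tilde x_\tau-\sum_{\tau>t}d_\tau\Big\}.
$$

For unit rates this is RORO.

By induction, the unfinished work never exceeds the remaining capacity. Thus $\tilde x_t\le d_t$, and the total work is at least $1$. If the second entry ever attains the maximum, the later rate limits cap the total at $1$. Otherwise the total is $v\le1$. So $\tilde{\mathbf x}$ is feasible, and $\tilde{\mathbf x}\ge\mathbf y$.

Let $Q=\int q_\omega\,d\omega\ge L$ be the average final record. Averaging Lemma B.1 over the slices and using convexity of $H$ gives $H(\mathbf y)+U(1-v)\le aQ$.

Finally, fix $h\in[0,U)$ and consider the measure of slices with record at most $h$. A step with $p_t>h$ leaves it unchanged. A step with $p_t\le h$ raises it by $d_t$, or up to $1$, because the largest records are selected first. At the end, therefore,

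$$
\big|\{\omega:q_\omega\le h\}\big|=\min\Big\{1,\sum_{t:\,p_t\le h}d_t\Big\}\ge\sum_{t:\,p_t\le h}x_t^* .
$$

Integrating over $h$ gives $U-Q\ge U-\langle\mathbf p,\mathbf x^*\rangle$. All of (6) now holds, so (3) follows as in Appendix B.1. Theorems 3.1 and 4.2 give the claims about UQ-Advice. ∎
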